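Claude

*Autonomous unpublished manuscript*

УДК 004.85

# ЦІНА ЗГЛАДЖУВАННЯ ДВОПОРОГОВОЇ ФУНКЦІЇ АКТИВАЦІЇ

**АНОТАЦІЯ** *З'ясовано, скільки згладжених двопорогових нейронів потрібно, щоб на будь-якій скінченній вибірці замінити прихований шар із $k$ двопорогових нейронів. У найгіршому випадку це число дорівнює $3^k$ з точністю до поліноміального множника, тоді як сигмоїдних нейронів вистачає $2k$.*

**Ключові слова:** *двопороговий нейрон, згладжування, ширина нейромережі, нижня оцінка.*

**АННОТАЦИЯ** *Выяснено, сколько сглаженных двупороговых нейронов нужно, чтобы на любой конечной выборке заменить скрытый слой из $k$ двупороговых нейронов. В худшем случае это число равно $3^k$ с точностью до полиномиального множителя, тогда как сигмоидных нейронов достаточно $2k$.*

**Ключевые слова:** *двупороговый нейрон, сглаживание, ширина нейросети, нижняя оценка.*

# THE PRICE OF SMOOTHING THE BITHRESHOLD ACTIVATION FUNCTION

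**ABSTRACT** *To train bithreshold nets by backpropagation, Kotsovsky replaced the hard activation by a Gaussian or by a fixed difference of two sigmoids. We ask how many such neurons are needed to reproduce, on every finite sample, the classification made by a hidden layer of $k$ hard neurons. For ordinary sigmoids $2k$ neurons suffice. For both smoothed activations we prove that the answer lies between $c\,3^k/k^{3/2}$ and $3^k$, with no restriction on the weights.*

*The loss persists when errors are allowed. The majority vote of $k$ hard neurons on the signs of the inputs can be reproduced by $O(2^k/\sqrt k)$ smoothed neurons. On a suitable sample, every smoothed net narrower by a sufficiently large constant factor misclassifies almost half of the examples.*

**Keywords:** *bithreshold neuron, smoothing, network width, lower bound.*

## Introduction

A bithreshold neuron tests whether its input lies between two parallel hyperplanes. Since even one such unit is hard to train, Kotsovsky [1] proposed gradient learning with the smoothed activations

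$$y=1-2e^{-u^2},\tag{1}$$

$$y=\frac{2}{1+e^{-10(u-1)}}-\frac{2}{1+e^{-10(u+1)}}+1.\tag{2}$$

The model for this step is the passage from threshold to sigmoid neurons. That passage loses nothing on a finite sample, because large weights turn a sigmoid back into a threshold. For (1) and (2), large weights sharpen the edges of the slab but shrink the slab in the same proportion. It is therefore natural to ask what this smoothing costs.

Maass, Schnitger and Sontag [2] showed that smooth gates can be stronger than hard ones. General simulation theorems exchange activations cheaply if the depth may grow [3], or if the cost may depend on the weights and the accuracy [4]. Zhang, Lu and Zhao [5] simulate ReLU nets at a cost independent of the accuracy and leave lower bounds open. Safran's exponential bounds for unrestricted weights [6] compare ReLU nets of different depths.

The closest negative result is that of Minsky and Papert [7]: polynomials of bounded degree cannot represent the intersection of two halfspaces on all finite samples. It rules out rational activations, but it does not apply to (1) or (2), for which the cost turns out to be finite. We know of no earlier estimate of this cost.

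## Goal

The first goal is to describe the classifiers that arise as limits of smoothed nets of fixed width. The second is to find the exact exponential rate of the cost of smoothing. The third is to decide whether the cost disappears when a large fraction of errors is tolerated.

## Basic definitions

A *hard neuron* with structure $(w,t_1,t_2)$ outputs $-1$ if $t_1<w\cdot x<t_2$ and $1$ otherwise. A *hard net of width $k$* is a constant plus a linear combination of $k$ hard neurons. A net of width $m\ge1$ with activation $\varphi$ is a function

$$F(x)=a_0+\sum_{j=1}^m a_j\varphi(\ell_j(x)),\qquad \ell_j(x)=w_j\cdot x+b_j,$$

with arbitrary real parameters. A net assigns the class $1$ where it is positive and $-1$ elsewhere.

Let $S_\varphi(k)$ be the least $m$ such that every dichotomy of a finite set $A\subset\mathbb R^n$, for any $n$, made by a hard net of width $k$ is also made by a net of width $m$ with activation $\varphi$.

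We call a net *smoothed* if, up to affine changes of the argument and the value of $\varphi$,

$$\varphi(u)=e^{-u^2}\qquad\text{or}\qquad\varphi(u)=R(e^u),$$

where $R\not\equiv0$ is a real rational function with no poles on $[0,\infty]$ and $R(0)=R(\infty)=0$. Function (1) is of the first kind. Function (2) is of the second kind, with

$$R(z)=\frac{2z}{z+e^{10}}-\frac{2z}{z+e^{-10}},$$

and it remains so if 10 is replaced by any positive constant.

For odd $k=2p+1$ put $B_k=\binom kp$. For $x\in(-1,1)^k$ with nonzero coordinates put

$$\mathrm{MAJ}(x)=\operatorname{sgn}\sum_i\operatorname{sgn}x_i.$$

A hard net with the $k$ slabs $0<x_i<1$ computes this function. We use the same formula on $E_2^k$, where $E_2=\{-1,1\}$.

## Replacement of hard neurons by smoothed ones

The upper bounds use the familiar fact that a sum of steep exponentials is governed by its largest exponent (see [8]).

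**Proposition 1.** *For smoothed nets $S_\varphi(k)\le3^k$. Width $2B_k$ suffices to compute* MAJ *on any finite set.*

*Proof.* As $b\to\infty$ we have $e^{b^2}e^{-(u/(2b)-b)^2}\to e^u$. If $R(z)\sim cz^h$ at zero, then $c^{-1}e^{hb}R(e^{u/h-b})\to e^u$. So it suffices to obtain the required strict signs from a linear combination of exponentials of affine functions.

Narrow the slabs slightly, so that no point of $A$ lies on a boundary and no output changes. For each neuron consider the three functions $t_1-w\cdot x$, $0$ and $w\cdot x-t_2$. At a point of $A$ exactly one of them is the largest, and it determines the output of the neuron. For each of the $3^k$ ways $s$ of choosing one function per neuron, let $L_s$ be the sum of the chosen functions and $g_s=\pm1$ the resulting class. Then $\sum_sg_se^{\lambda L_s}$ has the required signs for large $\lambda$.

For MAJ take

$$\sum_{|I|=p+1}\exp\Big(\lambda\sum_{i\in I}x_i\Big)-\sum_{|I|=p}\exp\Big(\lambda\sum_{i\in I}x_i\Big).$$

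The largest exponent of the first sum minus that of the second is $\lambda$ times the median of the $x_i$. ∎

## Limits of smoothed nets

Fix a nonprincipal ultrafilter on the indices $\nu=1,2,\dots$. Limits of sequences are taken along it. Equalities, inequalities and boundedness are understood to hold on a set of indices belonging to it. Thus any two real sequences are comparable, and every sequence of vectors either converges or tends to infinity in norm. We usually omit $\nu$.

For a sequence $q$ of nonzero vectors, or of nonzero polynomials of bounded degree, put $\hat q=\lim q/\|q\|$. Put also $\hat0=0$. If the polynomials $q$ are unbounded and $\hat q(x)\neq0$, then $q(x)\to\pm\infty$ with the sign of $\hat q(x)$.

The next statement is a form of a classical finiteness argument for Taylor coefficients (compare [9]).

**Proposition 2.** *Let $G_\nu=\sum_{j=1}^r a_je^{q_j}\not\equiv0$, where $r$ is fixed, the $a_j$ are real sequences, and the $q_j$ are bounded sequences of real polynomials of degree at most 2 in $k$ variables. Then there are a real sequence $c$ and an entire function $G\not\equiv0$ such that $e^{-c}G_\nu\to G$ everywhere.*

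*Proof.* Rescale so that $\max|a_j|=1$. Then $G_\nu(x)=\Gamma(\theta_\nu,x)$, where $\Gamma$ is entire and the parameters $\theta_\nu$ converge to some $\theta^*$. Fix $x_0\in\mathbb C^k$ and expand $\Gamma=\sum_\alpha g_\alpha(\theta)(x-x_0)^\alpha$.

In the Noetherian local ring of holomorphic germs at $(\theta^*,x_0)$, the ideal $J$ generated by all the $g_\alpha$ is generated by finitely many of them, say $g_{\alpha_1},\dots,g_{\alpha_s}$. The germ $\Gamma$ belongs to $J$ modulo every power of the maximal ideal. By Krull's intersection theorem it belongs to $J$, so

$$\Gamma=\sum_l g_{\alpha_l}(\theta)\,U_l(\theta,x)$$

with $U_l$ holomorphic near $(\theta^*,x_0)$. Put $e^c=\max_l|g_{\alpha_l}(\theta_\nu)|$, which is positive because $G_\nu\not\equiv0$. Then $e^{-c}G_\nu$ converges uniformly on a ball about $x_0$. The limit is nonzero, since one of its Taylor coefficients has modulus 1.

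If two such balls overlap, the ratio of their normalizing factors has a finite nonzero limit: evaluate at a common point where neither limit function vanishes. By connectedness, one factor serves all of $\mathbb C^k$. ∎

Now let $F_\nu$ be smoothed nets of width $m$ on $\mathbb R^k$. A zero net classifies like the constant $-1$, so we assume $F_\nu\not\equiv0$. We describe the sequence by the following data.

- There are finitely many *classes*, each with a sequence of vectors $v$. At most $m$ classes have $v\ne0$, and at most one has $v=0$.
- For each class, finitely many *cutting hyperplanes* $\hat v\cdot x=\mathrm{const}$ divide $\mathbb R^k$ into open regions, called its *pieces*. If $v=0$, the only piece is $\mathbb R^k$.
- Each piece $P$ has a *height* $H_P$, which is a sequence of polynomials of degree at most 2 in $v\cdot x$. It also has a *label* $G_P$, which is a fixed nonzero real entire function.
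- For pieces $P,P'$ of different classes, $H_P-H_{P'}$ is unbounded. We put $E_{PP'}=\widehat{H_P-H_{P'}}$.

A point is *regular* if it lies on no cutting hyperplane and no $G_P$ or $E_{PP'}$ vanishes at it. Among the pieces containing a regular point $x$, exactly one has the greatest height at $x$. This *winner* $P$ is characterized by $E_{PP'}(x)>0$ for all other pieces $P'$ containing $x$.

**Proposition 3.** *Such data can be chosen with the following properties, where $v,v'$ are the vectors of the classes of $P,P'$.*

a) *At a regular point $x$ with winner $P$, $\operatorname{sgn}F_\nu(x)=\operatorname{sgn}G_P(x)$.*

b) *If $v\ne0$, there is $\xi_P=\pm\hat v$ such that $H_P(x)<H_P(x')$ whenever $x,x'\in P$ and $\xi_P\cdot x<\xi_P\cdot x'$.*

c) *If $\hat v_i\ne0$ and $\hat v'_i\ne0$, the quadratic part of $E_{PP'}$ is $(u\cdot x)(u'\cdot x)$, where $u\in\operatorname{span}(\hat v,\hat v')$, $u_i\ne0$, and $u'$ may be zero.*

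d) *$E_{PP'}$ is a polynomial in linear forms from a space of dimension at most 2 that contains $\hat v\cdot x$ and $\hat v'\cdot x$. If $v=0$, it is a polynomial in $\hat v'\cdot x$ alone.*

*Proof.* We split the net into subnets $F_K$, one for each class $K$, and discard those that vanish identically. For every piece $P$ of $K$ we shall obtain

$$F_K(x)=e^{H_P(x)}\Big(\frac{G(x)}{\widetilde G(x)}+o(1)\Big)\qquad(x\in P,\ G_P(x)\neq0),\tag{3}$$

where $G,\widetilde G$ are nonzero entire functions and $G_P=G\widetilde G$. Together with the unboundedness of the differences of heights, this gives a).

*Activation $e^{-u^2}$.* Regard $a_0$ as a neuron with $\ell_0=0$. Put two neurons in one class if the nonconstant coefficients of $\ell_j^2-\ell_{j'}^2$ are bounded. In each class choose a representative $\ell=v\cdot x+b$, taking $\ell_0$ in its own class. The other classes have $v\ne0$.

Proposition 2, applied to $e^{\ell^2}F_K$, gives (3) with $H_P=c-\ell^2$ and $\widetilde G=1$. The differences of heights are unbounded by the definition of the classes. If $v\ne0$, cut along $\hat v\cdot x=\lim(-b/\|v\|)$ when this limit is finite. Then b) follows from

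$$H_P(x')-H_P(x)=-\big(v\cdot(x'-x)\big)\big(v\cdot(x+x')+2b\big).$$

The quadratic part of $H_P-H_{P'}$ is $((v'+v)\cdot x)((v'-v)\cdot x)$. Under the hypothesis of c), one choice of sign in $u=\lim(v'\pm v)/(\|v\|+\|v'\|)$ gives $u_i\ne0$. The quadratic part of $E_{PP'}$ vanishes on $u^\perp$, so it is divisible by $u\cdot x$.

*Activation $R(e^u)$.* One class consists of $a_0$ and the neurons with bounded $w_j$. For it put $v=0$. Its subnet is a quotient of two sums covered by Proposition 2, so (3) holds with a height independent of $x$.

Put two of the remaining neurons in one class if $w_j-rw_{j'}$ is bounded for some fixed rational $r\ne0$. In such a class we can write $w_j=h_jv+u_j$, with $v$ unbounded, $u_j$ bounded, and fixed nonzero integers $h_j$. Introduce a new variable $z$ and put

$$\Phi(z,x)=\sum_{j\in K}a_jR\big(z^{h_j}e^{u_j\cdot x+b_j}\big),\qquad\text{so that}\quad F_K(x)=\Phi(e^{v\cdot x},x).$$

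Clearing denominators gives $\Phi=N/D$, where $N$ and $D$ are Laurent polynomials in $z$ of bounded degrees. By Proposition 2, each nonzero coefficient of $z^h$ in $N$ or $D$ has the form $e^{c_h}(G_h(x)+o(1))$. At $|z|=e^{v\cdot x}$ the corresponding term has the exponent $hv\cdot x+c_h$.

Consider the functions $\ell_j$ for $j\in K$, the differences of the exponents of $N$, and the differences of the exponents of $D$. Each is unbounded, and its normalized limit is a nonzero affine function of $\hat v\cdot x$. Cut along the zero sets of these limits. On each piece one term dominates $N$ and one dominates $D$. Hence, uniformly in complex $\zeta$ with $|\zeta|=1$,

$$\Phi(\zeta e^{v\cdot x},x)=\zeta^he^{hv\cdot x+c}\Big(\frac{G(x)}{\widetilde G(x)}+o(1)\Big)\tag{4}$$

wherever $G\widetilde G\ne0$ in the piece, for some integer $h$. This gives (3) with $H_P=hv\cdot x+c$.

The key point is that $h\ne0$. The left side of (4) equals $\sum_j a_jR(\zeta^{h_j}e^{\ell_j(x)})$. Each $e^{\ell_j(x)}$ tends to $0$ or $\infty$, and $R$ is holomorphic and vanishes at both points. So the mean of this sum over the unit circle is exactly zero. For $h=0$ the mean of the right side would be nonzero.

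Property b) follows. The difference of the heights of two classes has linear part $(hv-h'v')\cdot x$, which is unbounded by the definition of the classes. Property c) holds with $u'=0$.

It remains to prove d), for both activations. The orthogonal projectors $\pi_\nu$ onto $\operatorname{span}(v,v')$ converge to a projector $\pi$ of the same rank, whose range contains $\hat v$ and $\hat v'$. The identity $(H_P-H_{P'})\circ\pi_\nu=H_P-H_{P'}$ gives $E_{PP'}\circ\pi=E_{PP'}$. ∎

**Remark.** The lower bounds below also hold if the output neuron itself has activation (1) or (2). After an affine change of $F$, such a net classifies by the sign of $F(F-1)$, and Proposition 3 extends to this sign as follows.

Replace the constant nets 0 and 1 by $1/2$. If the subnet with $v=0$ tends to 1 at all regular points, replace $F$ by $1-F$. Cut each piece with $v\neq0$ further at the zeros of $\hat H_P$. Use the label $G_P^2$ where $H_P\to+\infty$, and $-G_P$ where $H_P\to-\infty$. In the remaining case $v=0$ and $e^{H_P}\to\gamma\in(0,\infty)$. There use the nonzero label $\widetilde G^2G(\gamma G-\widetilde G)$.

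## Width needed for exact classification

Fix $0\le q<d\le n$. For $x\in\mathbb R^n$ let $g_q(x)=1$ if more than $q$ of the coordinates $x_1,\dots,x_d$ lie in $(-1,1)$, and let $g_q(x)=-1$ otherwise. Call the $2d$ hyperplanes $x_i=\pm1$, $i\le d$, *walls*. They divide the range of each of these coordinates into three *zones*.

For $\sigma\in\{-1,0,1\}^d$ with exactly $q$ zeros, define the *test box* $T_\sigma\subset\mathbb R^n$ by

$$|x_i|<0.1\ \text{ if }\sigma_i=0,\qquad 1<\sigma_ix_i<1.1\ \text{ if }\sigma_i\ne0.$$

There are $\binom dq2^{d-q}$ test boxes. An open convex set $C$ is *tame* if $g_q=\operatorname{sgn}G$ on a dense subset of $C$ for some nonzero real entire function $G$.

**Proposition 4.** *A tame set meets at most $2d$ test boxes.*

*Proof.* By continuity, $g_q=\operatorname{sgn}G$ at every point of $C$ off the walls and the zeros of $G$. Suppose that $C$ meets $T_\sigma$ and another box $T_{\sigma'}$. Join them by a segment in $C$ that avoids all intersections of two walls.

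Some index $j$ has $\sigma_j\ne0$ and $\sigma'_j\ne\sigma_j$. So the segment, starting in $T_\sigma$, reaches a wall within the first tenth of its length. During that tenth, the coordinates at which $\sigma$ vanishes stay in $(-0.2,0.2)$. Therefore the first wall reached is $W=\{x_i=\sigma_i\}$ for some $i$ with $\sigma_i\ne0$. At the crossing point the other coordinates lie in the zones prescribed by $\sigma$, and near it $g_q$ changes sign across $W$.

Write $G=(x_i-\sigma_i)^rG_1$ with $G_1$ entire and $G_1|_W\not\equiv0$. The sign change forces $r$ to be odd. Hence $g_q$ changes sign across $W$ at a dense set of points of $W\cap C$ lying on no other wall. At each of them exactly $q$ of the other $d-1$ coordinates lie in $(-1,1)$.

It follows that the relatively open set $W\cap C$ meets no other wall, since crossing one would change this count. As $W\cap C$ is connected, the zones of the other coordinates are constant on it. So $W$ and $C$ determine $\sigma$, and there are only $2d$ walls. ∎

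The regions where a given piece wins need not be convex. The next proof finds a place where they are, by moving towards the greatest heights.

**Proposition 5.** *Let $d=k-2$ and $1\le p<d$. For $x\in\mathbb R^k$ let $f(x)=1$ if more than $p$ coordinates lie in $(-1,1)$, and $f(x)=-1$ otherwise. There is a finite set $A\subset\mathbb Q^k$ such that every smoothed net computing $f$ on $A$ has width*

$$m\ge\frac1{2d}\,\min_{q\in\{p-1,\,p\}}\binom dq2^{d-q}.\tag{5}$$

*Proof.* Otherwise, for some $m$ violating (5), there are nets $F_\nu$ of width $m$ computing $f$ on increasing finite sets that exhaust $\mathbb Q^k$. Apply Proposition 3. By density and local constancy, $f$ equals the sign of the winner's label at every regular point with all $|x_i|\ne1$. We shall find $q\in\{p-1,p\}$ and at most $m$ tame sets that together meet every test box. By Proposition 4 this gives (5), a contradiction.

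A *value* of a piece $P$ is a sequence $H_P(x)$ with $x\in P$. Call $P$ a *top piece* if every value of every piece is at most some value of $P$. A top piece exists. Otherwise, for each $P$ some value would exceed all values of $P$, and the greatest of these finitely many values would exceed itself.

For a top piece with $v\ne0$ put $\xi=\xi_P$ and $\beta=\sup_{x\in P}\xi\cdot x\le\infty$. Property b) gives:

(∗) For each value $V$ there is $\beta'<\beta$ such that $x\in P$ and $H_P(x)>V$ whenever $\beta'<\xi\cdot x<\beta$.

*Case 1: some top piece has $v=0$.* Its height does not depend on $x$, so it wins at every regular point. The set $\{x_{k-1}>1,\ x_k>1\}$ is tame for $q=p$ and meets every test box.

*Case 2: some top piece $P$ has $v\neq0$ and $\beta<\infty$.* Renumber the coordinates so that $\xi_k\ne0$, and so that $\xi_{k-1}\ne0$ unless $\xi$ has only one nonzero entry. Use the coordinates $y=(x_1,\dots,x_{k-1})$ and $\delta=\beta-\xi\cdot x$. Let $\Omega=(-2,2)^d\times(\Lambda,\Lambda+1)$ with $\Lambda$ large.

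For $y\in\Omega$ and small $\delta>0$ the coordinate $x_k$ stays in one open zone. Indeed, $|x_k|$ is large if $\xi_{k-1}\ne0$, and $x_k=\pm(\beta-\delta)$ otherwise. So $f(y,\delta)=g_q(y)$ there, for a fixed $q\in\{p-1,p\}$.

In each class with $\hat v=\pm\xi$, call *relevant* the piece containing the points with small $\delta>0$. For a nonzero entire function $G$, let $G^\circ(y)$ be the first nonzero coefficient of its expansion in powers of $\delta$. For relevant $P',P''$, property c) shows that $E_{P'P''}$ is affine in $y$ for each $\delta$. Hence $E^\circ_{P'P''}$ is affine, and the sets

$$C_{P'}=\{y\in\Omega:\ E^\circ_{P'P''}(y)>0\ \text{ for all relevant }P''\ne P'\}\tag{6}$$

are open and convex. There are at most $m$ of them.

Call $y\in\Omega$ *generic* if it lies on no wall, no function $G^\circ_{P'}$ or $E^\circ_{P'P''}$ (for any pieces) vanishes at $y$, and $(y,0)$ lies on no cutting hyperplane of a class with $\hat v\ne\pm\xi$. Generic points are dense, and for them $(y,\delta)$ is regular for small $\delta>0$.

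Fix a generic $y$ and a class with $\hat v\ne\pm\xi$. The point $(y,0)$ is interior to one of its pieces. The values of this piece near $(y,0)$ are bounded by a single value, by b) or because $v=0$. By (∗), this piece is lower than $P$ at $(y,\delta)$ for small $\delta>0$.

So the winner there is a relevant piece $P'$. It follows that $y$ belongs to $C_{P'}$ and to no other set (6), and that $g_q(y)=\operatorname{sgn}G^\circ_{P'}(y)$. Thus the sets (6) are tame. Their union is dense in $\Omega$, so it meets every test box.

*Case 3: every top piece has $v\ne0$ and $\beta=\infty$.* Fix a top piece $P$. By the symmetries of $f$ we may assume $\xi_k>0$. Write $x=(y,s)$ and put $\Omega=(-2,2)^d\times(1,2)$. On $\Omega\times(1,\infty)$ we have $f=g_p$. In each class with $\hat v_k\ne0$, call *relevant* the piece containing $\Omega\times(s_0,\infty)$ for large $s_0$.

Let $P'$ be a piece of a class with $\hat v_k=0$. Its values on $\Omega\times\mathbb R$ are bounded by a single value. If $P'$ is not a top piece, this holds by definition. If it is, this follows from b), since $\xi_{P'}\cdot x$ is bounded on $\Omega\times\mathbb R$ and unbounded above on $P'$. By (∗), for large $s_0$ only relevant pieces win in $\Omega\times(s_0,\infty)$.

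For relevant $P',P''$, now let $E^\circ_{P'P''}(y)$ be the coefficient of the highest power of $s$ in $E_{P'P''}$. It is affine, by c) with $i=k$. Indeed, if $u'=0$ then $E_{P'P''}$ is affine, and if $u'\ne0$ then this quadratic polynomial has positive degree in $s$. Define $C_{P'}$ by (6).

In each test box choose a point whose $y$-part lies in $\Omega$ and is a zero of none of the $E^\circ_{P'P''}$. Comparing the relevant heights at $(y,s)$ for large $s$ shows that $y$ belongs to some $C_{P'}$. Enclose the chosen $y$-parts lying in $C_{P'}$ in an open convex set $C'$ with compact closure in $C_{P'}$. For large $s_0$, the piece $P'$ wins at all regular points of $C'\times(s_0,\infty)$, so this product is tame. These at most $m$ products together meet every test box. ∎

**Corollary 1.** *There is an absolute constant $c>0$ such that, for smoothed nets and in particular for activations (1) and (2),*

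$$c\,\frac{3^k}{k^{3/2}}\le S_\varphi(k)\le3^k.$$

Indeed, $f$ is computed by a hard net of width $k$. Take $p=\lceil d/3\rceil$ in (5) and apply Stirling's formula and Proposition 1.

**Corollary 2.** *Let $\varphi(u)=R(e^u)$, where $R$ is a nonconstant real rational function with no poles on $[0,\infty]$. If $R(0)\ne R(\infty)$, then $S_\varphi(k)\le2k$. Otherwise $S_\varphi(k)=3^{k-O(\log k)}$.*

In the first case, perturb the hard net so that it is nonzero on $A$ and no point of $A$ lies on the boundary of a slab. Then approximate each edge of each slab by one steep neuron. The second case is Corollary 1.

**Example.** The XOR experiment in [1] uses 40 hidden neurons. For $k=40$ and $p=13$, the bound (5) equals $\binom{38}{12}2^{26}/76$. So some sample is classified by 40 hard neurons, or by 80 sigmoids, but requires more than $2\cdot10^{15}$ neurons of type (1) or (2).

## Width needed for approximate classification

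Fix positive numbers $\omega_1,\dots,\omega_k$ that are linearly independent over $\mathbb Q$. For $\sigma\in E_2^k$ and $0<\tau<1$ put

$$x(\sigma,\tau)=(\sigma_1\tau^{\omega_1},\dots,\sigma_k\tau^{\omega_k}).$$

Call $g:E_2^k\to E_2$ *$\mu$-simple* if the cube can be partitioned into at most $\mu$ subcubes on each of which $g$ is, up to sign, a product of coordinates. The product may be empty.

**Proposition 6.** *For any sequence of smoothed nets $F_\nu$ of width $m$ there is a $(2m+1)$-simple function $g$ with the following property. For each sufficiently small fixed $\tau$, the nets $F_\nu$ assign the class $g(\sigma)$ to $x(\sigma,\tau)$, along the ultrafilter.*

*Proof.* The *leading monomial* of a nonzero entire function is the monomial $x^\alpha$ of its Taylor series at 0 with the least $\omega\cdot\alpha$. For small $\tau$ the corresponding term determines the sign at $x(\sigma,\tau)$. So these points are regular, their winners do not depend on $\tau$, and the sign of each label is a signed product of the $\sigma_i$. By a), it remains to show that each class wins on a union of at most two disjoint subcubes, and on at most one subcube if $v=0$.

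For a class $K$ with $v\ne0$ let $x_{i(K)}$ be the leading variable of $\hat v\cdot x$. The piece of $K$ containing $x(\sigma,\tau)$ depends only on $\sigma_{i(K)}$.

The space of forms in d) has a basis with distinct leading variables. Distinct monomials in these basis forms have distinct leading monomials. So the sign of $E_{PP'}$ depends only on the one or two coordinates of $\sigma$ given by those variables. These include $\sigma_{i(K)}$ and $\sigma_{i(K')}$, whichever are defined.

Fix $K$, and fix the value of $\sigma_{i(K)}$ if $v\neq0$. We claim that the comparison of $K$ with any other class $K'$ depends on at most one free coordinate. If $v'=0$, or if $i(K)$ and $i(K')$ are defined and equal, then both pieces are fixed and the claim follows. Otherwise both the piece of $K'$ and the sign of $E_{PP'}$ are determined by $\sigma_{i(K')}$. A conjunction of conditions on single coordinates defines a subcube or the empty set. ∎

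Let $k$ be odd, and let $M$ be the set of $\sigma\in E_2^k$ with $|\sum_i\sigma_i|\le3$. Then $|M|\ge2B_k$.

**Proposition 7.** *For each $\varepsilon>0$ there is $C(\varepsilon)$ such that every $\mu$-simple function $g$ satisfies*

$$\sum_{\sigma\in M}g(\sigma)\,\mathrm{MAJ}(\sigma)\le C(\varepsilon)\mu+\varepsilon B_k.$$

*Proof.* Consider a subcube of the partition. Let $r$ be its dimension, $s$ the sum of its fixed coordinates, and $a$ the number of free coordinates in the product defining $g$. We have $z^3+z-z^{-1}-z^{-3}=(z-z^{-1})(z+z^{-1})^2$. So the contribution of the subcube is, up to sign, the constant term of

$$z^s(z-z^{-1})^{a+1}(z+z^{-1})^{r-a+2}.$$

Integrating over the unit circle bounds its modulus by

$$\frac{2^{r+3}}{2\pi}\int_0^{2\pi}\big(|\sin\theta||\cos\theta|^{r+2}+|\cos\theta||\sin\theta|^{r+2}\big)\,d\theta\le\frac{11\cdot2^r}{r+3}.\tag{7}$$

Let $\rho\ge16$ and consider the subcubes with $\rho\le r<2\rho$. They are disjoint, and each level of the cube has at most $B_k$ points.

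If $|s|\le\rho^{3/4}$, Chebyshev's inequality shows that at least half of the points of the subcube satisfy $|\sum\sigma_i|\le3\rho^{3/4}$. Such subcubes have $O(\rho^{3/4})B_k$ points in total. By (7) they contribute $O(\rho^{-1/4})B_k$.

If $|s|>\rho^{3/4}$ and the subcube meets $M$, all its points satisfy $|\sum\sigma_i|\le4\rho+3$. Such subcubes have $O(\rho)B_k$ points in total. Since $|s|-3\ge\rho^{3/4}/2$, Hoeffding's inequality shows that at most a fraction $e^{-\sqrt\rho/16}$ of each lies in $M$. So they also contribute $O(\rho^{-1/4})B_k$.

Summing over $\rho=\rho_0,2\rho_0,4\rho_0,\dots$ gives $O(\rho_0^{-1/4})B_k$. This is at most $\varepsilon B_k$ for a suitable $\rho_0=\rho_0(\varepsilon)$. The subcubes of dimension less than $\rho_0$ contribute at most $2^{\rho_0}\mu$. ∎

To pass to a single sample we use two known facts.

1. A family of sets defined by one formula over the ordered real field with exponentiation has finite VC dimension [10, 11].
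2. For a family of VC dimension $D$, every finitely supported distribution is approximated within $\eta$, on all sets of the family, by the uniform distribution on a list whose length depends only on $D$ and $\eta$ [12].

The combination of the second fact with the minimax theorem follows Moran and Yehudayoff [13].

**Proposition 8.** *For each $\varepsilon\in(0,1/2)$ there is $c(\varepsilon)>0$ with the following property. If $k$ is odd and $1\le m\le c(\varepsilon)B_k$, there is a finite sample labelled by* MAJ *(repetitions allowed) on which every smoothed net of width $m$ with the given activation misclassifies at least a fraction $1/2-\varepsilon$ of the examples.*

*Proof.* Suppose that no such sample exists for the width $m$. Put

$$A_\nu=\{x(\sigma,1/j):\ \sigma\in M,\ 2\le j\le\nu+1\}.$$

For every rational distribution on $A_\nu$ some net has error at most $1/2-\varepsilon$. The same holds for all distributions, because $A_\nu$ has finitely many dichotomies. By the minimax theorem, some distribution on finitely many nets classifies each point of $A_\nu$ correctly with probability at least $1/2+\varepsilon$.

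For $x\in\mathbb R^k$ consider the set of parameter vectors whose net assigns the class 1 to $x$. By fact 1, these sets form a family of finite VC dimension. By fact 2, there are $L$ nets, with $L$ independent of $\nu$, such that each point of $A_\nu$ is classified correctly by at least $(1+\varepsilon)L/2$ of them.

Apply Proposition 6 to the resulting $L$ sequences of nets, with one sufficiently small $\tau=1/j$. We obtain $(2m+1)$-simple functions $g^{(1)},\dots,g^{(L)}$ with

$$\sum_l g^{(l)}(\sigma)\,\mathrm{MAJ}(\sigma)\ge\varepsilon L\qquad\text{for all }\sigma\in M.$$

For one of these functions, the sum in Proposition 7 is at least $\varepsilon|M|\ge2\varepsilon B_k$. Hence $3mC(\varepsilon)\ge\varepsilon B_k$. So $c(\varepsilon)=\varepsilon/(4C(\varepsilon))$ has the stated property. ∎

## Results and discussion

Table 1 collects the bounds. By Propositions 1 and 8, width of order $2^k/\sqrt k$ is enough to compute MAJ without errors on any sample. On the worst sample the same order is needed even to bring the error below 49%.

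Table 1 − Width required on the worst finite sample

| Activation function | Arbitrary hard net of width $k$ | MAJ of $k$ inputs |
|---|---|---|
| logistic, tanh | at most $2k$ | at most $k$ |
| (2) with the constant 10 made trainable | at most $k$ | at most $k$ |
| (1) or (2) | $3^{k-O(\log k)}$ | $\Theta(2^k/\sqrt k)$ |

The second row holds because (2) tends to the hard activation, away from the thresholds, as its steepness grows. No fixed steepness, however large, avoids the exponential loss.

The difficult samples have real inputs, and the proofs give no bound on their size. They must contain exponentially many values of some coordinate. Indeed, if every coordinate takes at most $N$ values, interpolation by the functions $e^{jx_i}$, $1\le j\le N$, shows that $kN$ smoothed neurons suffice for $f$ and for MAJ. The results therefore do not conflict with the experiments in [1]. The cost of smoothing on Boolean inputs remains open, as does the factor $k^{3/2}$ between the bounds of Corollary 1.

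## Conclusions

Smoothing a hidden layer of $k$ bithreshold neurons by activation (1) or (2) costs $3^k$ neurons in the worst case, up to a polynomial factor. The cost stays exponential when only a small fixed advantage over guessing is required. For activation (2), giving the two tails different limits reduces the cost to $2k$, and treating the steepness as a trainable parameter reduces it to $k$.
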